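# How Many Segments Are Real? Boundary Collapse in Bayesian Piecewise Constant Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hutter's Bayesian piecewise constant regression estimates the number of segments and then puts each boundary at the mode of its own marginal posterior. Several boundaries may land on one site. We determine how many distinct ones remain when $n$ data points are drawn from the model itself, with a fixed positive break rate and known noise and level distributions. For every bounded positive noise density and every level prior of unbounded support, the segment number is estimated correctly to first order, but only a vanishing fraction of the estimated segments is real. In the Gaussian model with level variance $\rho^2$ and noise variance $\sigma^2$ there are $n^{\gamma+o(1)}$ real segments, where $\gamma=\frac12+\frac{\rho}{2\sqrt{\rho^2+4\sigma^2}}$. In the Cauchy model $\gamma=\frac34$, whatever the scales.

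**Contents.** 1 Introduction · 2 The General Model · 3 Quantities of Interest · 4 Specific Models · 5 Locality of the Posterior · 6 The Distribution of the Segment Count · 7 Counting the Real Segments · 8 Extensions & Outlook · 9 Summary

## 1 Introduction

Bayesian piecewise constant regression (BPCR) [Hut07] fits a step function in stages. It first finds the most probable segment number $\hat k$, then the most probable position $\hat t_p$ of each boundary $p$ separately, and finally the levels. Hutter noticed that the $\hat t_p$ can coincide. In his gene copy number example, 34 estimated segments shrink to 15 real ones. We ask how the number $D_n$ of real segments grows with the amount of data.

**Main results.** We let the data come from the prior that BPCR assumes, and give the algorithm the true hyper-parameters. There are then of order $n$ segments. If the noise density is bounded and positive and the levels are unbounded, we show that $D_n/\hat k\to0$. For levels of finite variance, the fitted function is then asymptotically no better than a horizontal line, however small the fixed noise level is.

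We express the growth exponent of $D_n$ through one tail exponent of the break probabilities, provided that this tail exponent exists and is finite (Section 3). We compute it for the Gaussian model, the Cauchy model and a mixed model (Section 4). The general statements are proved in Sections 5–7.

**The mechanism.** The proof follows a simple heuristic. Even if the data leave no doubt that there is a break at $h$, they do not reveal whether it is the $p$th one. Ambiguous breaks elsewhere make its index uncertain by about $\sqrt n$. So the posterior of $t_p$ is the local break probability multiplied by a bell curve of width $\sqrt n$.

Near its top this curve is very flat: moving a distance $w$ costs a relative amount $w^2/n$. The mode therefore travels far to reach a slightly more certain break, and many modes reach the same one. If a fraction $\varepsilon^\alpha$ of the sites have break probability above $1-\varepsilon$, gain and cost balance at $w\,(w^2/n)^\alpha\approx1$. This leaves $n/w\approx n^{(1+\alpha)/(1+2\alpha)}$ boundaries.

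**Comparison to other work.** The model and its exact recursions belong to a line of work that includes [Yao84, BH92, Fea06]. The closest earlier work is by Rancoita, Hutter, Bertoni and Kwee [RHBK09], who document the loss of segments and propose other boundary estimators. Marginals of the ordered boundaries are also computed in [RLR10] and, alongside the joint mode, in [Sol26]. Asymptotic studies such as [Lia08, GD21] concern consistency of the posterior itself. We know of no earlier asymptotic bound on $D_n$.

Several tools come from statistical mechanics. Coupling two samples at a common renewal point is used for disordered polymers in [GT06]. Conditioning outside a sparse grid is a classical route to local limit theorems [DT77], and so are zero-free regions of generating functions [LPRS16]. Giacomin and Zamparo [GZ25] prove a quenched local limit theorem for the pinning model and use it to condition on the number of contacts. We need a version for segment evidences with a much smaller error than $o(1)$, and prove it directly. The competition between a parabola and a random potential is familiar from Burgers turbulence [Kid79].

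## 2 The General Model

**Setup.** Throughout, we fix

- a bounded, everywhere positive noise density $g$ on $\mathbb R$,
- a level prior $\Pi$ on $\mathbb R$ with unbounded support,
- a break rate $\lambda\in(0,1)$.

Each $h\in\mathbb Z$ belongs to the break set $T$ independently with probability $\lambda$. A break at $h$ separates positions $h$ and $h+1$. Each segment receives an independent level from $\Pi$, which defines a step function $f$. The data are $y_t=f_t+e_t$, with independent noise $e_t\sim g$. Only $\boldsymbol y=(y_1,\dots,y_n)$ is observed. It has $k=1+|T\cap(0,n)|$ segments.

**Relation to the BPCR prior.** BPCR takes $k$ uniform on $\{1,\dots,n\}$, and the boundaries uniform given $k$. Since
$$\int_0^1\lambda^{k-1}(1-\lambda)^{n-k}\,d\lambda=\frac1n\binom{n-1}{k-1}^{-1},$$
this prior is our model with $\lambda$ drawn uniformly. The estimators below do not use $\lambda$. By dominated convergence, Theorems 1 and 3 therefore also hold for data drawn from the BPCR prior.

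**Notation.** We write $y_{ij}=(y_{i+1},\dots,y_j)$ and $\ell=\lceil\log^2n\rceil$, and take $n$ large. Positive constants $c,C$ do not depend on $n$, on positions or on the data, and may change from line to line. A term $\tilde O(x)$ is at most $\ell^Cx$ in absolute value. "With high probability" (w.h.p.) means with probability tending to 1.

**Separated windows.** For an integer $r\ge1$ and a Borel set $F\subset\mathbb R^{2r}$, the events
$$\{T\cap[u-2r,u-r]\ne\emptyset,\ \ y_{u-r,u+r}\in F\},\qquad u\in4r\mathbb Z,\tag{1}$$
are independent, because they depend on disjoint sets of break indicators, newly drawn levels and noise terms. Each has probability at least $P(y_{-r,r}\in F)-(1-\lambda)^r$.

## 3 Quantities of Interest

**The estimators.** The evidence of a single segment is
$$A_{ij}=\int\prod_{t=i+1}^jg(y_t-\mu)\,\Pi(d\mu)\in(0,\infty).$$
Let $L_{ph}$ be the sum of $A_{t_0t_1}\cdots A_{t_{p-1}t_p}$ over all $0=t_0<\dots<t_p=h$. Let $R_{ph}$ be the same sum with $t_0=h$ and $t_p=n$. Then $P(\boldsymbol y|k)=L_{kn}/\binom{n-1}{k-1}$, and the estimators of [Hut07] are
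$$\hat k=\arg\max_{1\le k\le n}P(\boldsymbol y|k),\qquad \hat t_p=\arg\max_hP(t_p=h|\boldsymbol y,\hat k)=\arg\max_hL_{ph}R_{\hat k-p,h}.$$
Ties may be broken by any fixed rule. We do not assume that the $\hat t_p$ are ordered. We study
$$\text{real segments:}\qquad D_n=|\hat T|,\qquad \hat T=\{\hat t_1,\dots,\hat t_{\hat k}\}.$$

**Theorem 1 (collapse).** *In the model of Section 2, $\hat k/k\to1$ and $D_n/\hat k\to0$ in probability. If $\Pi$ has finite variance $\rho^2$, then every estimate $\hat f$ that jumps only at points of $\hat T$ satisfies*
$$\frac1n\sum_{t=1}^n(\hat f_t-f_t)^2\ge\rho^2-o_P(1).$$

The constant function at the prior mean has error $\rho^2+o_P(1)$, without using the data.

**Doubt.** The speed of the collapse depends on how often a break is nearly certain. Define
$$\text{doubt:}\qquad \xi_h=P\big(h\notin T\,\big|\,(y_t)_{t\in\mathbb Z}\big),\qquad G(\varepsilon)=P(\xi_0\le\varepsilon).$$
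The sequence $(\xi_h)$ is stationary.

**Theorem 2 (growth exponent).** *In the model of Section 2, suppose that $\alpha=\lim_{\varepsilon\downarrow0}\log G(\varepsilon)/\log\varepsilon$ exists and is finite. Then, in probability,*
$$\frac{\log D_n}{\log n}\to\gamma:=\frac{1+\alpha}{1+2\alpha}\qquad\text{and}\qquad\frac{|\hat T\cap T|}{D_n}\to1.$$

So nearly every reported boundary is exactly right, while nearly every true boundary is missed.

## 4 Specific Models

**Theorem 3 (explicit exponents).** *Let the noise be centered with scale $\sigma>0$, and let the level prior have any center and scale $\rho>0$. For every $\lambda\in(0,1)$, Theorem 2 applies with the following values.*

| Noise | Level prior | $\alpha$ | $\gamma$ |
|---|---|---|---|
| Gauss | Gauss | $\frac12\big(\sqrt{1+4\sigma^2/\rho^2}-1\big)$ | $\frac12+\frac{\rho}{2\sqrt{\rho^2+4\sigma^2}}$ |
| Cauchy | Cauchy | $\frac12$ | $\frac34$ |
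| Gauss | Cauchy | $0$ | $1$ |

We first bound $G$ in general, and then treat the three rows.

**Lemma 4.**

*(a) If an event $F$ determined by the data satisfies $P(F,\,0\notin T)\le\frac\varepsilon2P(F)$, where $\varepsilon>0$, then $G(\varepsilon)\ge P(F)/2$.*

*(b) $G(0)=0$, and $G(\varepsilon)>0$ for every $\varepsilon>0$.*

*(c) Let $\beta>0$. Suppose that $A_{-1,1}\ge c\,g(y_0)g(y_1)$ for all $y_0,y_1$, and that*
$$M_\beta:=\iint g(y-\mu)^{1+\beta}g(y)^{-\beta}\,dy\,\Pi(d\mu)<\infty.$$
*Then $G(\varepsilon)=O(\varepsilon^\beta)$.*

*Proof.* Part (a) is Markov's inequality, since $\mathbf E[\xi_0;F]=P(F,\,0\notin T)$.

For the upper bounds we compare
$$P_1=P(\cdot\,|\,0\in T)\qquad\text{and}\qquad P_*=P(\cdot\,|\,0\notin T,\ \pm1\in T).$$
The variables $f_{-1}$, $f_2$ and $(y_t)_{t\ne0,1}$ have the same joint law under both. Given these variables, $(y_0,y_1)$ has density $A_{-1,1}$ under $P_*$. Under $P_1$ it has density $\tilde g(y_0|f_{-1})\tilde g(y_1|f_2)$, where
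$$\tilde g(y|\mu)=(1-\lambda)g(y-\mu)+\lambda\int g(y-\mu')\,\Pi(d\mu').$$
The likelihood ratio is thus $\mathcal L=\tilde g(y_0|f_{-1})\tilde g(y_1|f_2)/A_{-1,1}$.

Let $F=\{\xi_0\le\varepsilon\}$ with $0\le\varepsilon\le\frac12$. Then $P(F,\,0\notin T)\le\varepsilon G(\varepsilon)$, and hence
$$P_*(F)\le C\varepsilon G(\varepsilon),\qquad G(\varepsilon)\le2P_1(F)=2\,\mathbf E_*[\mathcal L;F].$$
Taking $\varepsilon=0$ gives $G(0)=0$. Under the assumptions of (c), Jensen's inequality for the mixture $\tilde g$ gives $\mathbf E_*\mathcal L^{1+\beta}\le CM_\beta^2$. Hölder's inequality then yields $G(\varepsilon)\le C(\varepsilon G(\varepsilon))^{\beta/(1+\beta)}$, which proves (c).

It remains to show that $G(\varepsilon)>0$. By reflection we may assume that the support of $\Pi$ is unbounded above. For large $x$, put $u_j=P(y_1,\dots,y_j\ge2x)$ and $u_0=1$. A single segment with a sufficiently high level shows that $u_j\ge c_x((1-\lambda)/2)^j$ for some $c_x>0$. So there is $j\ge1$ with $u_j\ge\frac{1-\lambda}3u_{j-1}$. The event $F=\{y_0\le x;\ y_1,\dots,y_j\ge2x\}$ satisfies
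$$P(F)\ge\lambda u_j/2,\qquad P(F,\,0\notin T)\le P(e_1-e_0\ge x)\,u_{j-1}.$$
Part (a) applies once $x$ is large enough. ∎

We now prove Theorem 3. By translation and scaling, let the prior be centered and $\sigma=1$.

**Gaussian model.** Let $a>0$ solve $a(1+a)=\rho^{-2}$. We must show that $\alpha=a$.

The function $A_{-1,1}$ is a centered Gaussian density whose covariance dominates the identity, so $A_{-1,1}\ge c\,g(y_0)g(y_1)$. Moreover
$$M_\beta=\int e^{\beta(1+\beta)\mu^2/2}\,\Pi(d\mu)<\infty\qquad\text{for }0<\beta<a.$$
Lemma 4(c) gives $G(\varepsilon)\le\varepsilon^{a-o(1)}$.

For the converse we use a large jump that is exaggerated by the two adjacent noise terms. Fix a small $\eta>0$ and an integer $j$ with $j\eta^2\ge2\rho^{-2}$. Let $F$ be the event
$$y_{-j},\dots,y_{-1}\le-x,\qquad y_1-y_0\ge2(1+a)x,\qquad y_2,\dots,y_{j+1}\ge x.$$
It occurs if $T\cap[-j,j]=\{0\}$, both $-f_0$ and $f_1$ are at least $x$, both $-e_0$ and $e_1$ are at least $ax$, and the other $2j$ noise terms have suitable signs. As $x\to\infty$,
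$$P(F)\ge e^{-x^2(\rho^{-2}+a^2+o(1))}=e^{-x^2(a(1+2a)+o(1))}.$$

Now condition on any $T$ with $0\notin T$. The middle condition of $F$ becomes $e_1-e_0\ge2(1+a)x$. It has probability at most $e^{-(1+a)^2x^2}$ and is independent of the outer conditions. The outer conditions force one of two events.

- All $j$ noise terms on the left are at most $-\eta x$, or all $j$ on the right are at least $\eta x$. This has probability at most $2e^{-x^2/\rho^2}$.
- Some level on the left is at most $-(1-\eta)x$, and some level on the right is at least $(1-\eta)x$. These must belong to different segments, so the probability is at most $j^2e^{-(1-\eta)^2x^2/\rho^2}$.

Consequently
$$P(F,\,0\notin T)/P(F)\le e^{-x^2(1+2a-2\eta\rho^{-2}-o(1))}.$$
Lemma 4(a) with $\varepsilon=e^{-x^2(1+2a-3\eta\rho^{-2})}$ gives
$$\limsup_{\varepsilon\downarrow0}\frac{\log G(\varepsilon)}{\log\varepsilon}\le\frac{a(1+2a)}{1+2a-3\eta\rho^{-2}}.$$
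Letting $\eta\to0$ proves the first row.

**Cauchy model.** Here $g(y-\mu)/g(y)\le C(1+\mu^2)$, so $M_\beta<\infty$ for $\beta<\frac12$. Restricting the integral to $|\mu|\le1$ shows that $A_{-1,1}\ge c\,g(y_0)g(y_1)$. Thus $G(\varepsilon)\le\varepsilon^{1/2-o(1)}$.

For the converse take $F=\{|y_0|\le1,\ x\le y_1\le2x,\ |y_2-y_1|\le1\}$, a region of volume $4x$. For large $x$ we bound the conditional density of $(y_0,y_1,y_2)$ on $F$.

- If $0\in T$ and $1\notin T$, it is $A_{-1,0}A_{0,2}\ge cx^{-2}$.
- If $0\notin T$ and $1\in T$, it is $A_{-1,1}A_{1,2}\le CA_{0,1}A_{1,2}\le Cx^{-4}$.
- If $0,1\notin T$, it is $A_{-1,2}\le Cx^{-4}$. Indeed, for $\mu\le x/2$ we have $g(y_1-\mu)g(y_2-\mu)\le Cx^{-4}$. For $\mu>x/2$, the prior density times $g(y_0-\mu)$ is at most $Cx^{-4}$. In both ranges the remaining factors have bounded integral.

So $P(F)\ge c/x$ and $P(F,\,0\notin T)\le Cx^{-3}$. Lemma 4(a) gives $G(\varepsilon)\ge c\sqrt\varepsilon$ for small $\varepsilon$, which proves the second row.

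**Gaussian noise with Cauchy levels.** The event $F=\{y_1-y_0\ge x\}$ has $P(F)\ge c/x$ and $P(F,\,0\notin T)\le e^{-x^2/4}$. Hence $G(\varepsilon)\ge c/\sqrt{\log(1/\varepsilon)}$ for small $\varepsilon$, and $\alpha=0$. This completes the proof of Theorem 3. ∎

## 5 Locality of the Posterior

We return to general $g$ and $\Pi$. For now we leave the segment number free.

**Block posteriors.** Put $z=\lambda/(1-\lambda)$. For complex $s$ define
$$Z_{ab}(s)=\sum_{N}\ \sum_{a=t_0<\dots<t_N=b}(ze^s)^N\prod_{p=1}^NA_{t_{p-1}t_p},\qquad Z_{aa}=1.$$
For real $s$, the normalized summands give a law $Q^s_{ab}$ for the boundary set $S=\{t_0,\dots,t_N\}$. We write $Q_{ab}=Q^0_{ab}$, and $Q[X]$ for an expectation. Two properties follow from the definition.

- *Renewal.* Given $h\in S$, the two sides are independent, with laws $Q^s_{ah}$ and $Q^s_{hb}$.
- *Averaging.* $Q_{ab}$ is the posterior of the breaks given $y_{ab}$. So after averaging over the data, the sites of $(a,b)$ belong to $S$ independently with probability $\lambda$.

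**Free sites.** Fix $r$ with $(1-\lambda)^r\le0.04$. Then fix $K$ so that, for a given site $u$, with probability at least $0.95$,
$$K^{-1}\le zA_{iu}A_{uj}/A_{ij}\le K\qquad\text{for all }u-r\le i<u<j\le u+r.\tag{2}$$
Call a site $u$ of the grid $4r\mathbb Z$ *free* for $S$ if (2) holds and $S$ meets both $[u-r,u)$ and $(u,u+r]$.

Freeness depends on $S$ only through its points off the grid. Given those points, the weight factorizes. Under $Q^s_{ab}$, the indicators at the free sites are then independent of each other and of the rest of $S$, with odds in $[e^s/K,\,e^sK]$.

**Lemma 5.** *Let $[i,j]\subset[a,b]\cap[a',b']$. Then*
$$\begin{aligned}
\mathbf E\,(Q_{ab}\otimes Q_{a'b'})\big(S\cap S'\cap(i,j)=\emptyset\big)&\le Ce^{-c(j-i)},\\
\mathbf E\,Q_{ab}\big(\text{fewer than }c(b-a)\text{ sites are free}\big)&\le Ce^{-c(b-a)},\\
\mathbf E\,Q_{ab}\big[e^{-|S\cap(i,j)|}\big]&\le Ce^{-c(j-i)}.
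\end{aligned}\tag{3}$$

*Proof.* The third bound follows directly from averaging.

Consider the $M$ grid sites $u$ with $[u-r,u+r]\subset(i,j)$. By (1) and Hoeffding's inequality, the probability that (2) fails at more than $M/5$ of them is at most $e^{-cM}$. By averaging, the same bound holds for the condition on $S$ in the definition of a free site, and likewise for $S'$.

So, except with probability $3e^{-cM}$, at least $2M/5$ sites are free for both samples. Taking $[i,j]=[a,b]=[a',b']$ gives the second bound. Given the data and both samples off the grid, each such site lies in $S\cap S'$ independently with probability at least $(1+K)^{-2}$. This gives the first bound. ∎

**Regular data.** Call $\boldsymbol y$ *regular* if the bounds (3) hold without $\mathbf E$, and with $n^7$ in place of $C$, for all indices in $[0,n]$. There are $O(n^6)$ choices of indices, so by Markov's inequality $\boldsymbol y$ is regular w.h.p.

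For regular data, let $X$ be the distance from a given site to the next point of $S$, or of $S\cap S'$, in a given direction. When that point always exists, $X$ has tail at most $Cn^7e^{-cx}$ under the block posteriors. The same holds for a sum of two such distances. Since $\ell\gg\log n$, any such $X$ satisfies
$$Q[e^{X/\ell}]\le2,\qquad Q[Xe^{2X/\ell^2}]\le4\ell,\qquad Q[e^{2X/\ell^2};X>\ell]\le n^{-3}.\tag{4}$$
The first bound follows from Jensen's inequality, the second from $X\le2\ell e^{X/2\ell}$, and the third from Cauchy–Schwarz.

**Nearly certain breaks.** Put $w(\varepsilon)=\ell^3/G(\varepsilon)$.

**Lemma 6.** *Let $\varepsilon\ge1/n$ be deterministic with $G(\varepsilon)\ge1/n$. The following hold except with probability $o(1/n)$, uniformly in $\varepsilon$.*

*(a) $|\xi_h-Q_{0n}(h\notin S)|\le n^{-2}$ for all $h\in[\ell,n-\ell]$.*

*(b) Every subinterval of $[\ell,n-\ell]$ of length $w(\varepsilon)$ contains a site $h$ with $\xi_h\le3\varepsilon$.*

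*Proof.* Let $\xi'_h=Q_{h-\ell,h+\ell}(h\notin S)$ and $[a,b]\supset[h-\ell,h+\ell]$. Draw $S\sim Q_{ab}$ and $S'\sim Q_{h-\ell,h+\ell}$ independently. If they have a common point strictly on each side of $h$, exchange their parts between the nearest two such points. This is a weight-preserving involution, and it exchanges the two indicators at $h$. Hence (3) gives
$$\mathbf E\,|Q_{ab}(h\notin S)-\xi'_h|\le Ce^{-c\ell}.$$
By martingale convergence, the same bound holds for $\mathbf E|\xi_h-\xi'_h|$. Markov's inequality and a union bound prove (a). They also show that $|\xi_h-\xi'_h|\le n^{-2}$ throughout $[\ell,n-\ell]$, except with probability $o(1/n)$.

For (b), apply (1) with radius $\ell$ to the condition $\xi'_u\le2\varepsilon$. Each of the resulting independent events has probability at least $G(\varepsilon)-Cne^{-c\ell}\ge G(\varepsilon)/2$. An interval of length $w(\varepsilon)$ contains at least $\ell^2/(5G(\varepsilon))$ of their centers. They all fail with probability at most $e^{-\ell^2/10}$. A union bound over the intervals finishes the proof. ∎

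## 6 The Distribution of the Segment Count

**The estimated segment number.** We begin by locating $\hat k$.

**Lemma 7.** *W.h.p., $|\hat k-\lambda n|\le\ell\sqrt n$.*

*Proof.* Choose a small $\theta\ne0$ such that $\kappa=|\mathbf Ee^{\mathrm i\theta e_1}|^2>0$ and $\kappa'=|\mathbf Ee^{\mathrm i\theta f_1}|^2<1$. Let $X=\sum_{t=1}^{n-1}\cos(\theta(y_{t+1}-y_t))$. Given any segmentation with $j$ segments, $X$ has mean
$$x_j=\kappa(n-j)+\kappa\kappa'(j-1).$$
It is then a function of at most $2n$ independent levels and noise terms, each of which affects at most two summands. McDiarmid's inequality gives $P(|X-x_j|\ge x\,|\,k=j)\le2e^{-cx^2/n}$.

Let $F=\{|X-x_{\lambda n}|\le\frac12\kappa(1-\kappa')\ell\sqrt n\}$. Since $k-1$ is binomial, $P(F)\to1$. If $|j-\lambda n|>\ell\sqrt n$, then $P(F|k=j)\le2e^{-c\ell^2}$.

The density of $\boldsymbol y$ is a mixture of the densities $P(\boldsymbol y|k)$. On $\{\hat k=j\}$ it is therefore at most $P(\boldsymbol y|k=j)$. Thus $P(F,\ \hat k=j)\le P(F|k=j)$, and we sum over $j$. ∎

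**A zero-free disc.** The cumulant generating functions of the segment counts to the left and right of $h$ are
$$\psi_h(s)=\log\frac{Z_{0h}(s)}{Z_{0h}(0)},\qquad\bar\psi_h(s)=\log\frac{Z_{hn}(s)}{Z_{hn}(0)}.$$

**Lemma 8.** *For regular $\boldsymbol y$, these functions are analytic on $|s|\le\ell^{-4}$. On this disc,*
$$|\psi_h-\psi_{h-1}|\le\ell^2|s|,\qquad|\bar\psi_h-\bar\psi_{h-1}|\le\ell^2|s|,\qquad|\psi_n-\psi_h-\bar\psi_h|\le1.\tag{5}$$
*For real $s$ in the disc,*
$$\tfrac12Q_{0n}(h\notin S)-n^{-2}\le Q^s_{0n}(h\notin S)\le2Q_{0n}(h\notin S)+n^{-2}.\tag{6}$$

*Proof.* Put $\phi_h=Q_{0h}[e^{sN}]$, so that $\phi_0=1$. We prove $\phi_h\ne0$ and the first bound of (5) by induction on $h$.

Draw $S\sim Q_{0h}$ and $S'\sim Q_{0,h-1}$ independently. Let $J$ be their largest common point, and put $X=h-J$. Let $N_1,N_2\le X$ be their numbers of points above $J$. Given $J$ and these points, both remaining parts have law $Q_{0J}$. Therefore
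$$\phi_h-\phi_{h-1}=Q\big[(e^{sN_1}-e^{sN_2})\phi_J\big].$$
We have $|e^{sN_1}-e^{sN_2}|\le|s|Xe^{|s|X}$, and by induction $|\phi_J/\phi_{h-1}|\le e^{\ell^2|s|X}$. By (4),
$$|\phi_h/\phi_{h-1}-1|\le|s|\,Q[Xe^{2X/\ell^2}]\le4\ell|s|.$$
So the ratio has an analytic logarithm of modulus at most $8\ell|s|\le\ell^2|s|$. This completes the induction. The proof for $\bar\psi$ is its mirror image.

Next let $I\le h\le J$ be the points of $S\sim Q_{0n}$ nearest to $h$ on either side. Put
$$\Delta=\psi_n-\psi_h-\bar\psi_h,\qquad Y=s\,1_{\{h\notin S\}}+\psi_I-\psi_h+\bar\psi_J-\bar\psi_h.$$
Splitting $Z_{0n}(s)$ according to $(I,J)$ gives $e^\Delta=Q_{0n}[e^Y]$. Since $|Y|\le2\ell^2|s|(J-I)$, (4) gives $|e^\Delta-1|\le8/\ell$. As $\Delta(0)=0$, it follows that $\Delta=O(1/\ell)$.

Finally, for real $s$,
$$Q^s_{0n}(h\notin S)=e^{-\Delta}Q_{0n}[e^Y;h\notin S].$$
On $\{J-I\le\ell\}$ we have $|Y|\le2/\ell$. The complement is controlled by the last bound of (4). This proves (6). ∎

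By Cauchy's estimates, the first four derivatives of each of the three differences in (5) are $\tilde O(1)$ on $|s|\le\ell^{-4}/2$.

**A local limit theorem.** We will compare posterior probabilities whose ratio is polynomially close to 1. This requires a small error term near the mean.

**Lemma 9.** *Let $\boldsymbol y$ be regular, and let $s$ be real with $|s|\le n^{-1/3}$. Let $[a,b]$ be $[0,h]$ or $[h,n]$, of length $H\ge n^{1/3}$. Let $m$ and $v$ be the mean and variance of $N$ under $Q^s_{ab}$. Then $cH\le v\le\tilde O(H)$. For every integer $p$, with $x=p-m$,*
$$\sqrt{2\pi v}\;Q^s_{ab}(N=p)=e^{-x^2/2v}+\tilde O\Big(\frac{\min\{1+|x|,\sqrt H\}}H\Big).$$

*Proof.* We have $dQ^s_{ab}/dQ_{ab}\le e^{|s|H}$. By regularity there are thus at least $cH$ free sites, except with $Q^s_{ab}$-probability $e^{-cH}$. Conditioning on $S$ off the grid gives
$$v\ge cH,\qquad|Q^s_{ab}[e^{\mathrm i\theta N}]|\le2e^{-cH\theta^2}\quad(|\theta|\le\pi).$$
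In the Fourier inversion formula, the range $|\theta|>\ell/\sqrt H$ therefore contributes less than any power of $1/n$.

By Lemma 8, the derivatives of orders 2, 3 and 4 of the cumulant generating function are $\tilde O(H)$. In particular $v=\tilde O(H)$. For $|\theta|\le\ell/\sqrt H$, Taylor expansion at $s$ gives
$$Q^s_{ab}[e^{\mathrm i\theta(N-m)}]=e^{-v\theta^2/2}\big(1-\mathrm i\kappa_3\theta^3/6+\tilde O(1/H)\big),\qquad\kappa_3=\tilde O(H).$$
Multiply by $e^{-\mathrm i\theta x}$, take real parts and integrate. The leading term gives $e^{-x^2/2v}$, up to a negligible Gaussian tail. The cubic term enters only through $\kappa_3\theta^3\sin(\theta x)$, which is $\tilde O(\min\{|x|,\sqrt H\}/H)$. ∎

## 7 Counting the Real Segments

**Centering at $\hat k$.** The random variable $\psi_n'(0)=\mathbf E[k|\boldsymbol y]$ has mean $1+\lambda(n-1)$ and variance at most $n$. By Lemma 7, w.h.p. $|\hat k-\psi'_n(0)|\le2\ell\sqrt n$. From now on we assume this, regularity, and the conclusions of Lemmas 6(a) and 7.

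By Lemma 9, $\psi_n''\ge cn$ on $[-n^{-1/3},n^{-1/3}]$. So there is a real $\hat s=O(\ell/\sqrt n)$ with $\psi'_n(\hat s)=\hat k$. Lemmas 8 and 9 hold for all $s$ at once, so they apply to this data-dependent value. Put
$$m_h=\psi_h'(\hat s),\quad v_h=\psi''_h(\hat s),\quad\bar m_h=\bar\psi'_h(\hat s),\quad\bar v_h=\bar\psi_h''(\hat s),\quad q_h=Q^{\hat s}_{0n}(h\in S).$$
The first four sequences change by $\tilde O(1)$ per step. Moreover,
$$m_h+\bar m_h=\hat k+\tilde O(1),\qquad m_j-m_i\ge c(j-i)-\tilde O(1)\quad(i<j).\tag{7}$$

The first relation follows from (5). For the second, let $I$ be the largest point of $S\sim Q_{0j}$ not exceeding $i$. Renewal gives
$$\psi'_j(0)=Q_{0j}[\psi'_I(0)]+Q_{0j}\big[|S\cap(i,j]|\big].$$
The first term is $\psi'_i(0)+\tilde O(1)$, by (4) and (5). The second is at least $c(j-i)-7\log n$, by regularity and Jensen's inequality. Moving from $0$ to $\hat s$ changes $\psi_j'-\psi_i'$ by $\tilde O(|\hat s|(j-i))=o(j-i)$. This proves (7).

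**The posterior of one boundary.** Fix $p$ with
$$V:=\min\{p,\hat k-p\}\ge\sqrt n.$$
This excludes at most $2\sqrt n+1$ indices. Let $h_p$ be the first site with $m_h\ge p$. It exists because $m_n=\hat k$, and it satisfies $m_{h_p}=p+\tilde O(1)$. From (7), $m_h\le h$ and $\bar m_h\le n-h$ we get
$$p\le h_p\le Cp,\qquad\hat k-p-\tilde O(1)\le n-h_p\le C(\hat k-p).\tag{8}$$

We have $L_{ph}(ze^{\hat s})^p=Z_{0h}(\hat s)\,Q^{\hat s}_{0h}(N=p)$, and similarly for $R$. Also $q_h=Z_{0h}(\hat s)Z_{hn}(\hat s)/Z_{0n}(\hat s)$. Hence $\hat t_p$ maximizes $q_hU_p(h)$, where
$$U_p(h)=2\pi\sqrt{v_{h_p}\bar v_{h_p}}\;Q^{\hat s}_{0h}(N=p)\,Q^{\hat s}_{hn}(N=\hat k-p).$$
This is the bell curve described in the introduction.

**Lemma 10.** *There is a fixed power $\Lambda$ of $\ell$ such that for all such $p$ and all $h$, with $d=|h-h_p|$,*
$$1-\Lambda\frac{1+d^2}V\ \le\ U_p(h)\ \le\ 1+\frac\Lambda V-\frac1\Lambda\min\Big\{\frac{d^2}V,1\Big\}.$$

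*Proof.* Put $x=p-m_h$ and $\bar x=\hat k-p-\bar m_h$. By (7), both $|x|$ and $|\bar x|$ lie between $cd-\tilde O(1)$ and $\tilde O(1+d)$.

*Case $d\le V^{2/3}$.* By (8) and Lemma 9, both $v_h$ and $\bar v_h$ are at least $cV$, and one of them is $\tilde O(V)$. They differ from their values at $h_p$ by factors $1+\tilde O(d/V)$. Lemma 9 therefore gives, for a sufficiently large fixed power $\Lambda_1$ of $\ell$,
$$|U_p(h)-e^{-E}|\le\Lambda_1\frac{1+d}V,\qquad E:=\frac{x^2}{2v_h}+\frac{\bar x^2}{2\bar v_h}\le\Lambda_1\frac{1+d^2}V.$$
We may also assume that $E\ge d^2/(\Lambda_1V)$ whenever $d\ge\Lambda_1$.

The lower bound follows from $e^{-E}\ge1-E$. For $d<8\Lambda_1^2$, the upper bound follows from $e^{-E}\le1$ once $\Lambda$ is large enough. For $d\ge8\Lambda_1^2$ we have
$$e^{-E}\le1-\frac1{2\Lambda_1}\min\{d^2/V,1\},$$
and the error $\Lambda_1(1+d)/V$ is at most half of the subtracted term.

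*Case $d>V^{2/3}$.* The lower bound is negative, so it suffices to show that $U_p(h)\le\frac12$. We may assume $h\ge p$ and $n-h\ge\hat k-p$, since otherwise $U_p(h)=0$. Then (8) and Lemma 9 give $v_{h_p}\bar v_{h_p}=\tilde O(v_h\bar v_h)$.

Suppose $V=p$; the other case is symmetric. Then $h\le CV+d$, so $v_h=\tilde O(V+d)$ and $x^2/v_h\ge V^{1/4}$. By Lemma 9,
$$\sqrt{2\pi v_h}\,Q^{\hat s}_{0h}(N=p)=\tilde O(V^{-1/2}),\qquad\sqrt{2\pi\bar v_h}\,Q^{\hat s}_{hn}(N=\hat k-p)\le2.$$
Thus $U_p(h)=\tilde O(V^{-1/2})$. ∎

**Where the mode lands.** We compare $\hat t_p$ with a nearly certain break close to $h_p$.

**Lemma 11.** *Suppose that the conclusion of Lemma 6(b) holds for $\varepsilon\ge1/n$, and that $w=w(\varepsilon)\le V/4$. Put $\delta=\varepsilon+\Lambda w^2/V$. Then*
$$\xi_{\hat t_p}\le17\delta,\qquad\min\{(\hat t_p-h_p)^2/V,\ 1\}\le8\Lambda\delta.$$

*Proof.* By (8), $[h_p,h_p+w]\subset[\ell,n-\ell]$. Choose $h$ in this interval with $\xi_h\le3\varepsilon$. Lemma 6(a) and (6) give $q_h\ge1-7\varepsilon$, and Lemma 10 gives $U_p(h)\ge1-2\Lambda w^2/V$. By maximality,
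$$q_{\hat t_p}U_p(\hat t_p)\ge1-7\delta.$$
The second claim now follows from $q_{\hat t_p}\le1$ and the upper bound in Lemma 10.

That bound also gives $U_p\le1+\Lambda/V\le1+\delta$, so $1-q_{\hat t_p}\le8\delta$. Since $V\le\hat t_p\le n-V$, we can apply (6) and Lemma 6(a) again to obtain the first claim. ∎

**Proof of Theorem 1.** Lemma 7 gives $\hat k/k\to1$. Fix $\varepsilon>0$. By Lemma 4(b), $w(\varepsilon)=O(\ell^3)$. So $\delta=\varepsilon+o(1)$ in Lemma 11, uniformly over $V\ge\sqrt n$. Hence w.h.p.
$$D_n\le2\sqrt n+1+\#\{1\le h\le n:\xi_h\le18\varepsilon\}.$$
The last term has mean $nG(18\varepsilon)$, and $G(18\varepsilon)\to G(0)=0$ as $\varepsilon\downarrow0$. By Markov's inequality $D_n/n\to0$ in probability, and hence $D_n/\hat k\to0$.

For the error bound, cut the positions into blocks of length $M$. Let $W_j$ be the empirical variance of $f$ on block $j$. The estimate $\hat f$ is constant on all but at most $D_n$ blocks. So for every $B>0$,
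$$\frac1n\sum_{t=1}^n(\hat f_t-f_t)^2\ge\frac Mn\Big(\sum_{j\le n/M}\min\{W_j,B\}-BD_n\Big).$$
By the ergodic theorem, the right side tends to $\mathbf E\min\{W_1,B\}$ in probability. Let $B\to\infty$ and then $M\to\infty$. Since $\operatorname{Cov}(f_i,f_j)=\rho^2(1-\lambda)^{|i-j|}$, we have $\mathbf EW_1\to\rho^2$. ∎

**Proof of Theorem 2.** Note that $\frac12<\gamma\le1$ and $2\gamma-1=1/(1+2\alpha)$. Group the indices $p$ by $V_0\le V<2V_0$, where $V_0$ runs through the $O(\log n)$ numbers $2^j\sqrt n\le n$ with $j\ge0$. For each group choose $\varepsilon=V_0^{1-2\gamma}$. Uniformly over the groups,
$$w=w(\varepsilon)=V_0^{1-\gamma}n^{o(1)},\qquad\delta\le\delta_0:=\varepsilon+\Lambda w^2/V_0=V_0^{1-2\gamma}n^{o(1)}.$$
W.h.p. Lemma 6(b) holds for all these $\varepsilon$ at once. Since $w\le V/4$ and $8\Lambda\delta_0<1$, Lemma 11 gives
$$\xi_{\hat t_p}\le17\delta_0,\qquad|\hat t_p-h_p|\le V_0^{1-\gamma}n^{o(1)}.\tag{9}$$

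*Lower bound.* The sequence $m_h$ has increments $\tilde O(1)$, so (9) implies $|p-m_{\hat t_p}|\le n^{1-\gamma+o(1)}$. One site can therefore serve as $\hat t_p$ for at most $n^{1-\gamma+o(1)}$ of these indices. There are $(\lambda+o(1))n$ indices, so $D_n\ge n^{\gamma-o(1)}$.

*Upper bound.* By (8) and (9), each $\hat t_p$ in the group of $V_0$ lies within $CV_0$ of $0$ or $n$ and has doubt at most $17\delta_0$. The expected number of sites with these two properties is at most
$$CV_0\,G(17\delta_0)=V_0^{1-\alpha(2\gamma-1)}n^{o(1)}=V_0^\gamma n^{o(1)}.$$
Sum over the groups, apply Markov's inequality, and add the at most $2\sqrt n+1$ excluded indices. This gives $D_n\le n^{\gamma+o(1)}$ w.h.p.

*Correctness of the survivors.* Since $\gamma>\frac12$, the excluded indices contribute $o(D_n)$ points. By (9), all other points of $\hat T$ have doubt $o(1)$, uniformly. Thus
$$\mathbf E\Big[\frac{|\hat T\setminus T|}{D_n}\,\Big|\,(y_t)_{t\in\mathbb Z}\Big]=\frac1{D_n}\sum_{h\in\hat T}\xi_h\to0$$
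in probability. Bounded convergence gives $\mathbf E[|\hat T\setminus T|/D_n]\to0$. ∎

## 8 Extensions & Outlook

The collapse is caused by maximizing over the position of a boundary with a prescribed index. Our theorems say nothing against the other outputs of BPCR, such as the break probabilities and the regression curve. They give a quantitative reason to prefer estimators that are joint or that ignore the index, as proposed in [RHBK09].

For the gene example of [Hut07], the reported values $\hat\rho=0.45$ and $\hat\sigma=0.30$ give $\gamma=0.8$. Then $34^{0.8}\approx17$, against 15 real segments. This is only an illustration, since the example is small and we do not determine the factor $n^{o(1)}$.

Three cases remain open.

- We used the true hyper-parameters. With estimated ones the averaging property of Section 5 is lost.
- We kept $\lambda$ fixed. We do not know how fast $k$ must grow with $n$ before collapse begins.
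- For Cauchy noise with Gaussian levels, Lemma 4(c) gives $\alpha=\infty$. Theorem 1 applies, but Theorem 2 does not. We expect the exponent $\frac12$.

## 9 Summary

We counted the distinct marginal MAP boundaries of BPCR on data from its own model, with known hyper-parameters and a fixed break rate. For bounded positive noise densities and unbounded levels, they form a vanishing fraction of the estimated segment number. If doubt below $\varepsilon$ has probability $\varepsilon^{\alpha+o(1)}$ with $\alpha$ finite, their number is $n^{(1+\alpha)/(1+2\alpha)+o(1)}$, and almost all of them are true breaks. In the Gaussian model $\alpha(1+\alpha)=\sigma^2/\rho^2$, and in the Cauchy model $\alpha=\frac12$.

## References

[BH92] D. Barry and J. A. Hartigan. Product partition models for change point problems. *Ann. Statist.* 20, 1992.

[DT77] R. L. Dobrushin and B. Tirozzi. The central limit theorem and the problem of equivalence of ensembles. *Comm. Math. Phys.* 54, 1977.

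[Fea06] P. Fearnhead. Exact and efficient Bayesian inference for multiple changepoint problems. *Stat. Comput.* 16, 2006.

[GD21] N. Guha and J. Datta. On posterior consistency of Bayesian changepoint models. arXiv:2102.12938.

[GT06] G. Giacomin and F. L. Toninelli. The localized phase of disordered copolymers with adsorption. *ALEA* 1, 2006.

[GZ25] G. Giacomin and M. Zamparo. Pinning models with contact number constraint: the effect of disorder. arXiv:2507.10707.

[Hut07] M. Hutter. Exact Bayesian regression of piecewise constant functions. *Bayesian Anal.* 2(4):635–664, 2007. We follow the report version, *Bayesian regression of piecewise constant functions*, IDSIA-14-05, arXiv:math/0606315.

[Kid79] S. Kida. Asymptotic properties of Burgers turbulence. *J. Fluid Mech.* 93, 1979.

[Lia08] H. Lian. Posterior convergence and model estimation in Bayesian change-point problems. arXiv:0808.2700.

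[LPRS16] J. L. Lebowitz, B. Pittel, D. Ruelle and E. R. Speer. Central limit theorems, Lee–Yang zeros, and graph-counting polynomials. *J. Combin. Theory Ser. A* 141, 2016.

[RHBK09] P. M. V. Rancoita, M. Hutter, F. Bertoni and I. Kwee. Bayesian DNA copy number analysis. *BMC Bioinformatics* 10:10, 2009.

[RLR10] G. Rigaill, E. Lebarbier and S. Robin. Exact posterior distributions over the segmentation space and model selection for multiple change-point detection problems. arXiv:1004.4347.

[Sol26] O. Shams Solari. Generalized hierarchical Bayesian segmentation with irregular designs, multi-sequence hierarchies, and grouped/latent-group designs. arXiv:2603.14681.

[Yao84] Y.-C. Yao. Estimation of a noisy discrete-time step function: Bayes and empirical Bayes approaches. *Ann. Statist.* 12, 1984.
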